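\documentclass{scrartcl}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\FRAC}{\textsc{Frac}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Tight Randomized Bounds for Online $b$-Matching in Reconfigurable Optical Datacenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical circuit switches let a datacenter link frequently communicating racks directly. Scheduling these links is the online $(b,a)$-matching problem, in which an online algorithm with $b$ links per rack competes against an offline one with $a\le b$ links per rack. Bienkowski, Fuchssteiner and Schmid gave a randomized $O(\gamma\log\frac{2b}{b-a+1})$-competitive algorithm. Here $\gamma=1+\ell/\alpha$, where $\ell$ bounds the path lengths of the fixed network and $\alpha\ge1$ is the reconfiguration cost.

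We show that the optimal randomized ratio over worst-case networks is $\Theta(\gamma\log 2B)$. In their model, where an optical hop costs $1$, we have $B=\min\{\frac{b}{b-a+1},\ell,\alpha\}$. If optical hops are free, then $B=\frac{b}{b-a+1}$. Whenever $a/B\to\infty$, we determine the ratio up to a factor of $1+o(1)$. For example, with unit-cost hops, $a=b$ and fixed $\ell>1$, it converges to the solution $c$ of $c\,\ee^{c-1}=\ell$ as $b,\alpha\to\infty$. With free hops and $a=b$, where $a/B=1$, we prove a lower bound of $(4/3-o(1))\ln b$, which exceeds the ratio of paging.
\end{abstract}

\section{Introduction}

A packet that crosses a datacenter consumes bandwidth on every link of its route. Reconfigurable optical switches reduce this consumption by giving selected pairs of racks a direct link. However, each rack has few optical ports, changing a link is expensive, and future traffic is unknown.

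Bienkowski, Fuchssteiner and Schmid~\cite{BFS} reduced the resulting online problem to paging and obtained a randomized competitive ratio that is logarithmic in the number of ports. The reduction loses a large constant and a factor that depends on the path lengths, and they asked for a tight bound. This paper gives the order of the optimal randomized ratio for all parameters, and its leading constant in a wide range of them.

\subsection{The model}

\paragraph{Input.}
A fixed network on a finite node set $V$ assigns to each unordered pair $e$ of nodes a distance $\ell_e\in[1,\ell]$. The input is a sequence of requests, each naming one pair.

\paragraph{Output and costs.}
An algorithm maintains a set $M$ of pairs, initially empty, with at most $b$ pairs at each node. A request to $e$ costs $h$ if $e\in M$. Otherwise it is a \emph{miss} and costs $\ell_e$. After paying for a request, the algorithm may insert and remove pairs for $\alpha\ge1$ each.

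We treat both $h=0$ and $h=1$, and assume $\ell>h$. The model and the experiments of~\cite{BFS} have $h=1$. The proofs there treat matched requests as free, as does the earlier model of~\cite{BFMS}. In particular, the lower bound $\Omega(\log\frac{b}{b-a+1})$ of~\cite{BFS} is a statement about $h=0$. For $h=1$, never reconfiguring is already $\ell$-competitive.

\paragraph{Online algorithms.}
In the $(b,a)$-matching problem, the offline optimum \OPT{} may keep only $a$ pairs at each node, where $1\le a\le b$. A randomized algorithm is $c$-competitive if its expected cost on every fixed input is at most $c$ times the cost of \OPT{}, plus a constant independent of the input. We write $R=R(a,b,\ell,\alpha,h)$ for the infimum of the ratios achievable on all networks with these parameters.

\subsection{Our contributions}

With the convention $x/0=\infty$, let
\[
\gamma=1+\frac{\ell}{\alpha},\qquad
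\lambda=\frac{\ell-h}{2\alpha},\qquad
B=\min\Big\{\frac{b}{b-a+1},\ \frac{\ell}{h},\ \frac{\alpha}{h}\Big\},\qquad
s=\frac aB .
\]
We call $s$ the \emph{slack}. All hidden constants in this paper are absolute.

\paragraph{The order of the ratio.}
For all parameters (Theorems~\ref{thm:upper} and~\ref{thm:lower}),
\[
R=\Theta(\gamma\log 2B).
\]
For $h=1$ this improves the bound $O(\gamma\log\frac{2b}{b-a+1})$ of~\cite{BFS}. For instance, if $a=b$ and $\alpha\ge\ell$, the previous guarantee was $O(\min\{\ell,\log 2b\})$, and ours is $O(\min\{\log 2\ell,\log 2b\})$. For $h=0$ the result shows that the factor $\gamma$, which separated the two bounds of~\cite{BFS}, is necessary.

\paragraph{The leading constant.}
Our main result, in the same two theorems, is that once $s$ exceeds an absolute constant,
\[
R=\Big(1\pm O\big(\sqrt{(\log s)/s}\big)\Big)\cdot\rho ,
\]
where $\rho$ is the unique solution $c>1$ of
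\begin{equation}\label{eq:main}
\Big(1-\frac ab\cdot\frac{\ell-ch}{\ell-h}\Big)\cdot
\sum_{n\ge0}\Big(\frac{ac}{b}\Big)^n\Pr[X_1+\dots+X_n\le1]=1 .
\end{equation}
The $X_i$ are independent, with density $(1+\lambda)^{-\lceil t/\lambda\rceil}$ on $t>0$. For $h=1$ and bounded $\ell$, the error vanishes as $a\to\infty$, uniformly in $b$ and $\alpha$, so no resource augmentation is needed. For $h=0$ it vanishes as $\min\{a,b-a\}\to\infty$. Two special cases are the following.
\begin{itemize}
\item Let $h=1$ and $a=b$, and fix $\ell$. As $b,\alpha\to\infty$, the ratio $R$ converges to the solution of
\begin{equation}\label{eq:lambert}
c\,\ee^{c-1}=\ell .
\end{equation}
This is about $1.80$ for $\ell=4$ and $2.07$ for $\ell=6$. In the same limit, deterministic algorithms cannot beat the trivial ratio $\ell$.\footnote{This is the usual adversary argument. Among $b+1$ pairs of length $\ell$ at one node, always request an unmatched one. The static solution that omits the least requested pair pays at most $1+(\ell-1)/(b+1)$ per request in the long run.}
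\item Let $h=0$, $b-a\to\infty$ and $b-a=o(b)$. Then
\begin{equation}\label{eq:free}
R=(1+o(1))\,(1+\lambda)\ln\frac{b}{b-a+1}.
\end{equation}
\end{itemize}

\paragraph{The case without slack.}
For $h=0$ and $a=b$ we have $s=1$, and we do not determine the leading constant. We prove (Theorems~\ref{thm:upper} and~\ref{thm:noslack}) that as $b\to\infty$,
\[
(4/3-o(1))\ln b\ \le\ R\ \le\ (5+o(1))(1+\lambda)\ln b .
\]
Thus, for fixed $\lambda<1/3$, formula~\eqref{eq:free} fails at $a=b$. The optimal ratio of paging is $H_b\sim\ln b$~\cite{FKLMSY,MS}, so this case is harder than paging, however small $\lambda$ is.

\subsection{Organization}

\S\ref{sec:alg} contains the algorithm and the lower bounds. \S\ref{sec:related} discusses earlier work and the origin of the techniques we use, and \S\ref{sec:concl} lists open questions.

\section{Algorithm and Analysis}\label{sec:alg}

We charge the removal of a pair at the time of its insertion, which changes any total cost by at most $\alpha b|V|$. We then divide all costs by $2\alpha$. Now an insertion costs $1$ and a removal is free. A request to $e$ costs $\mu=h/(2\alpha)$, plus $\lambda_e=(\ell_e-h)/(2\alpha)$ if it is a miss. Note that $\gamma/2\le1+\lambda\le\gamma$.

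We first study equation~\eqref{eq:main}. We then reduce the problem to a fractional variant, and solve that variant one pair at a time.

\subsection{The target ratio}

For $\kappa,\lambda>0$, let $q=1/(1+\lambda)$ and $w(t)=q^{\lceil t/\lambda\rceil}$. This is a probability density on $t>0$. For independent $X_i$ with this density and $u\ge0$, define
\[
\varphi(u)=\varphi_{\kappa,\lambda}(u)=\sum_{n\ge0}\kappa^n\Pr[X_1+\dots+X_n\le u].
\]
The $n$-th term is at most $(\kappa qu)^n/n!$. Hence $\varphi$ is finite and continuous. It is strictly increasing, and $\varphi(0)=1$. Conditioning on $X_1$ gives
\begin{equation}\label{eq:volterra}
\varphi(u)=1+\kappa\int_0^u w(t)\,\varphi(u-t)\,dt .
\end{equation}
Iterating~\eqref{eq:volterra} shows that it has no other bounded solution on $[0,1]$.

\begin{lemma}\label{lem:phi}
Let $u^-=\max\{0,u-\lambda\}$ and $\nu=\kappa q$.
\begin{enumerate}
\item[(a)] $(1+\lambda)\varphi(u)=\lambda+\varphi(u^-)+\kappa\int_{u^-}^u\varphi$.
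\item[(b)] $\varphi_{\kappa,\lambda}(1)$ is nonincreasing in $\lambda$, and $\varphi_{t\kappa,\lambda}(1)-1\ge t\,(\varphi_{\kappa,\lambda}(1)-1)$ for $t\ge1$.
\item[(c)] $\max\{\nu-1,\nu/\ee\}\le\ln\varphi(1)\le\nu$.
\item[(d)] As $\lambda\to0$, $\varphi_{\kappa,\lambda}(1)\to1+\kappa\int_0^1\ee^{(\kappa-1)t}\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w=q$ on $(0,\lambda]$ and $w(t+\lambda)=qw(t)$. Splitting the integral in~\eqref{eq:volterra} at $\min\{u,\lambda\}$ gives $\varphi(u)-1=q\kappa\int_{u^-}^u\varphi+q(\varphi(u^-)-1)$, which is~(a).

For $(j-1)\lambda\le t\le j\lambda$ we have $\Pr[X_1>t]=(1+j\lambda-t)q^j$. This probability is continuous in $\lambda$, with derivative $j\,(t-(j-1)\lambda)\,q^{j+1}\ge0$ on each piece. So $X_1$ is stochastically increasing in $\lambda$, which gives the first part of~(b). The second part holds term by term.

If $w(t)$ in~\eqref{eq:volterra} is replaced by $q$, by $q/\ee$ or by $q\ee^{-t}$, the solution at $u=1$ becomes, respectively,
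\[
\ee^{\nu},\qquad \ee^{\nu/\ee},\qquad 1+\nu\int_0^1\ee^{(\nu-1)t}\,dt\ \ge\ \ee^{\nu-1}.
\]
The series solution is monotone in the kernel, and $q/\ee\le q\ee^{-t}\le w(t)\le q$ on $(0,1]$. This proves~(c). Finally, $w(t)\to\ee^{-t}$ as $\lambda\to0$, and (d) follows by dominated convergence.
\end{proof}

For $\beta>0$ and $c\ge1$, let
\[
\sigma(\beta,c)=1-\beta\,\frac{\ell-ch}{\ell-h}=1-\beta+\beta(c-1)\frac{\mu}{\lambda}.
\]
We call $c$ \emph{admissible for $\beta$} if $\sigma(\beta,c)\cdot\varphi_{\beta c,\lambda}(1)\ge1$.

Suppose that $\beta\le1$ and $(\beta,h)\ne(1,0)$. At $c=1$ the product is below $1$: it is zero if $\beta=1$, and otherwise $\varphi_{\beta,\lambda}(1)<\sum_n\beta^n$. The product is continuous, strictly increasing and unbounded in $c$. Hence it equals $1$ at a unique point $\rho(\beta)>1$, and the solution of~\eqref{eq:main} is $\rho(a/b)$. For $c=\rho(\beta)$, $\sigma=\sigma(\beta,c)$ and $\nu=\beta c/(1+\lambda)$, Lemma~\ref{lem:phi}(c) gives
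\begin{equation}\label{eq:nu}
\ln(1/\sigma)\le\nu\le\min\{1+\ln(1/\sigma),\ \ee\ln(1/\sigma)\}.
\end{equation}
For $h=0$ we have $\sigma=1-\beta$, and~\eqref{eq:nu} yields the expression in~\eqref{eq:free}. For $h=\beta=1$ and $\lambda\to0$, the product tends to $(c\,\ee^{c-1}-1)/(\ell-1)$ by Lemma~\ref{lem:phi}(d), which yields~\eqref{eq:lambert}.

\begin{lemma}\label{lem:rho}
Let $\beta,c,\sigma$ be as in~\eqref{eq:nu}, and let $D=\min\{1/(1-\beta),\ell/h,\alpha/h\}$.
\begin{enumerate}
\item[(a)] $\sigma\ge1/(8D)$. If $\beta=a/b$ and $s\ge2$, then $a\sigma\ge s/16$.
\item[(b)] $c=O(\gamma\log 2D)$. If $D\ge2$, then $c\ge\gamma\ln(D)/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $D\ge1$, for the first claim we may assume $\sigma<1/8$. Then $\nu>2$, so $\beta(c-1)\ge2(1+\lambda)-1\ge\gamma/2$. Since $h\gamma/\ell=h/\ell+h/\alpha$,
\[
\sigma\ge1-\beta+\frac{h\gamma}{2\ell}\ge\frac1{2D}.
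\]
Now let $\beta=a/b$ and $s\ge2$. If $a<b$, then $D\le2B$. If $a=b$, then $B<b$, and so $D=B$. This proves~(a).

If $\beta\ge1/2$, then~\eqref{eq:nu} and (a) give $c\le2\gamma(1+\ln 8D)$. If $\beta<1/2$, then $\sigma\ge1-\beta$ gives $\nu\le2\ee\beta$, so $c\le2\ee\gamma$. Finally, $D\ge2$ implies $\ell-h\ge\ell/2$, and thus
\[
\ee^{-\nu}\le\sigma\le\frac1D+\frac{2h\gamma\nu}{\ell}\le\frac{1+4\nu}{D}\le\frac{\ee^{4\nu}}{D}.
\]
Hence $\nu\ge\ln(D)/5$, and $c\ge\gamma\nu/2$ completes the proof.
\end{proof}

\subsection{Reduction to fractional case}

A \emph{fractional algorithm of capacity $d$} is a deterministic online algorithm that maintains values $y_e\in[0,1]$, initially zero. Whenever a request arrives, the \emph{load} $\sum_{e\ni v}y_e$ of every node $v$ is at most $d$. A request to $e$ costs $\mu+\lambda_e(1-y_e)$. The algorithm then changes the values and pays the sum of their increases.

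The following theorem says that rounding loses little if a few ports are kept in reserve, however large $b$ is.

\begin{theorem}\label{thm:round}
A fractional algorithm of capacity $b-k$ can be turned into a randomized online $b$-matching algorithm whose expected cost is larger by a factor of at most $4.5$ if $k=0$, and at most $1+(5+\ln k)/k$ if $k\ge2$.
\end{theorem}

\begin{proof}
Fix a parameter $\theta>1$. Draw independent uniform $U_e\in(0,1)$ once, and give each pair the \emph{key} $K_e=\ln U_e/\ln y_e$. The key is $0$ if $y_e=0$ and $\infty$ if $y_e=1$. It increases with $y_e$, and $\Pr[K_e>t]=y_e^t$ for $t>0$.

For an endpoint $v$ of $e$, let $\tau_{v,e}$ be the $b$-th largest key among the other pairs at $v$, or $0$ if there are fewer than $b$ of them. We keep $e=\{v,v'\}$ in $M$ exactly when
\[
K_e>\tau_e:=\max\{\theta,\tau_{v,e},\tau_{v',e}\}.
\]
Among any $b+1$ pairs at a node, one with the smallest key fails this test. So $M$ is a $b$-matching. The thresholds of $e$ depend on neither $U_e$ nor $y_e$, and hence $\Pr[e\in M]=\E[y_e^{\tau_e}]$.

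\paragraph{Bounding the thresholds.}
For $x\in[0,1]$ and $t\ge0$, the inequality $x\le\ee^{x-1}$ and the concavity of $x\mapsto1-\ee^{-tx}$ give
\[
(\ee^t-1)\,x^{1+t}\le\ee^{tx}\,x\,(1-\ee^{-t})\le\ee^{tx}-1 .
\]
Consider a vector with loads at most $b-k$ in which $y_e=y>0$. The values of the other pairs $g$ at $v$ sum to at most $b-k-y$. Applying the exponential Markov inequality to the number of their keys above $1+t$, we obtain
\[
\Pr[\tau_{v,e}>1+t]\le\ee^{-tb}\prod_g\big(1+(\ee^t-1)\,y_g^{1+t}\big)\le\ee^{-t(k+y)} .
\]
Let $\pi(y)=y^{\theta-1}\ee^{-(\theta-1)(k+y)}$. Integrating this tail at both endpoints gives
\begin{align}
\theta+y^{\theta-1}\,\E[\tau_e-\theta]&\le A(y):=\theta+\frac{2\pi(y)}{k+y},\label{eq:A}\\
y^{\theta-1}\sum_{v\in e}\E\big[\tau_{v,e}\cdot\mathbf 1[\tau_{v,e}>\theta]\big]&\le C(y):=2\pi(y)\Big(\theta+\frac1{k+y}\Big).\label{eq:C}
\end{align}
Let $L=\sup_{0<y\le1}(A(y)+C(y))$. We show that the cost grows by a factor of at most $L$.

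\paragraph{Routing cost.}
For $y>0$ and $\tau\ge\theta$,
\[
1-y^\tau\le\theta(1-y)+y^\theta(\tau-\theta)\ln(1/y)\le(1-y)\big(\theta+y^{\theta-1}(\tau-\theta)\big).
\]
By~\eqref{eq:A}, a request to $e$ is a miss with probability at most $L(1-y_e)$. This also holds if $y_e=0$.

\paragraph{Reconfiguration cost.}
Split each update into changes of single values, with all decreases first. The intermediate vectors have loads at most $b-k$, and following them can only increase the number of insertions.

When $y_e$ rises from $y_1$ to $y_2$, only $e$ can enter $M$. By~\eqref{eq:A}, it does so with probability
\[
\int_{y_1}^{y_2}\E[\tau_e\,y^{\tau_e-1}]\,dy\le\int_{y_1}^{y_2}A(y)\,dy .
\]
When $y_e$ falls from $y_2$ to $y_1$, an entering pair $g$ must differ from $e$ and share a node $v$ with it. The number of other pairs at $v$ with key at least $K_g$ must drop from $b$ to $b-1$. Therefore $K_g=\tau_{v,e}>\theta$, and $K_e$ crosses this value. Almost surely $\tau_{v,e}$ is finite and finite positive keys are distinct, so at most one pair enters at $v$. Given $\tau_{v,e}$, the crossing has probability $y_2^{\tau_{v,e}}-y_1^{\tau_{v,e}}$. By~\eqref{eq:C}, the expected number of insertions is at most $\int_{y_1}^{y_2}C(y)\,dy$.

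As $y_e$ starts at zero, it crosses each level downwards at most as often as upwards. So the expected number of insertions is at most $L$ times the total increase of the values.

\paragraph{Choosing the parameter.}
For $k=0$ take $\theta=3$. Then $A(y)+C(y)=3+\ee^{-2y}(6y^2+4y)$. This is largest at $y=(1+\sqrt{13})/6$, where it is below $4.5$. For $k\ge2$ take $\theta=1+(\ln k)/k\le3/2$. Then $\pi(y)\le1/k$, so $L\le\theta+(2\theta+4/k)/k\le\theta+5/k$.
\end{proof}

\subsection{Algorithm for fractional case}

\begin{theorem}\label{thm:frac}
Let $d>0$, and let $c$ be admissible for $\beta=a/d$. Then there is a fractional algorithm \FRAC{} of capacity $d$ whose cost is at most $c$ times that of \OPT{}.
\end{theorem}

The theorem allows $d<a$. For $h=1$, this is what lets us reserve ports even when $a=b$.

\paragraph{Algorithm definition.}
Let $\kappa=\beta c$. Pairs with $\ell_e\le ch$ keep $y_e=0$ forever. We call the other pairs \emph{active}, and for them we set
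\[
\sigma_e=1-\beta\,\frac{\ell_e-ch}{\ell_e-h},\qquad
f_e(u)=\frac{1-\sigma_e\,\varphi_{\kappa,\lambda_e}(u)}{\beta}.
\]
Since $\ell_e\le\ell$ and $c\ge1$, we have $\sigma_e\ge\sigma(\beta,c)>0$ and $f_e(0)\in(0,1]$. Lemma~\ref{lem:phi}(b) and admissibility give $f_e(1)\le0$. So $f_e$ is decreasing and has a unique zero $u_e^*\in(0,1]$.

Each active pair has an \emph{age} $u_e\in[0,u_e^*]$, initially $u_e^*$, and its value is $y_e=f_e(u_e)$. After serving a request to an active pair $e$, \FRAC{} performs two steps.
\begin{enumerate}
\item It replaces $u_e$ by $\max\{0,u_e-\lambda_e\}$.
\item It handles the two endpoints of $e$ in turn. While the load of the endpoint $v$ exceeds $d$, it raises at unit speed the ages of all active pairs $g\ni v$ with $u_g<u_g^*$.
\end{enumerate}
Step~2 increases no load, and ends after at most one unit of time per endpoint. Afterwards all loads are at most $d$.

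\begin{proof}[Proof of Theorem~\ref{thm:frac}]
A request to an inactive pair costs \FRAC{} $\mu+\lambda_e\le c\mu$, and it costs \OPT{} at least $\mu$. For active pairs, let $o_e\in\{0,1\}$ indicate whether $e$ is in the matching of \OPT{}, and define
\[
\Phi=\sum_{e\text{ active}}\Big(\kappa\int_{u_e}^{u_e^*}f_e\ +\ c\,o_e\,u_e\Big).
\]
This potential is nonnegative and initially zero. We check that in every event, the cost of \FRAC{} plus the change of $\Phi$ is at most $c$ times the cost of \OPT{}.

\paragraph{Reconfigurations of \OPT{}.}
An insertion raises $\Phi$ by at most $c$, and a removal does not raise it.

\paragraph{A request and Step 1.}
Let the age of the requested pair $e$ change from $u$ to $u^-$. We charge \FRAC{} the full increase of $y_e$ in Step~1. By the definition of $f_e$ and Lemma~\ref{lem:phi}(a), its cost plus the change of the integral in $\Phi$ is
\begin{align*}
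&\mu+\lambda_e(1-f_e(u))+f_e(u^-)-f_e(u)+\kappa\int_{u^-}^uf_e\\
&\qquad=\mu+\lambda_e-\frac{\lambda_e(1-\sigma_e)}{\beta}+c\,(u-u^-)
\ =\ c\,(\mu+u-u^-).
\end{align*}
The last equality uses $\lambda_e(1-\sigma_e)/\beta=\lambda_e+\mu-c\mu$. The other term of $\Phi$ changes by $-c\,o_e(u-u^-)$. As $u-u^-\le\lambda_e$, the total is at most $c\,(\mu+\lambda_e(1-o_e))$, as required.

\paragraph{Step 2.}
This step is free. Pairs with $u_g=u_g^*$ have value zero, so the pairs that age carry the entire load of $v$. Hence $\Phi$ changes at rate at most
\[
-\kappa\sum_{g\ni v}y_g+c\,a\le-\kappa d+c\,a=0.\qedhere
\]
\end{proof}

\subsection{Competitive ratio}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] If $s\ge6400$, then $R\le\big(1+O(\sqrt{(\log s)/s})\big)\,\rho(a/b)$.
\item[(b)] For all parameters, $R=O(\gamma\log 2B)$.
\item[(c)] If $h=0$ and $a=b\to\infty$, then $R\le(5+o(1))(1+\lambda)\ln b$.
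\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the assumption excludes the case $a=b$, $h=0$, so $c=\rho(a/b)$ is defined. Let $\sigma=\sigma(a/b,c)$ and $S=a\sigma$. By Lemma~\ref{lem:rho}(a), $S\ge s/16\ge400$. We reserve $k=\sqrt{S\ln S}$ ports, so that $2\le k\le S/4\le b/4$. Put
\[
\beta'=\frac a{b-k},\qquad x=\frac{k}{(b-k)\sigma}\le\frac{4k}{3S}\le\frac13,\qquad c'=(1+2x)\,c .
\]
Let $t=x(1-\sigma)$. Using $c'\ge c$ in the first line and Lemma~\ref{lem:phi}(b) in the second,
\begin{align*}
\sigma(\beta',c')&\ge1-\tfrac{b}{b-k}(1-\sigma)=\sigma(1-t),\\
\varphi_{\beta'c',\lambda}(1)&\ge1+(1+2x)(1/\sigma-1)=(1+2t)/\sigma .
\end{align*}
As $(1-t)(1+2t)\ge1$, the value $c'$ is admissible for $\beta'$. Theorems~\ref{thm:round} and~\ref{thm:frac} give the ratio $(1+(5+\ln k)/k)(1+2x)\,c$, which proves~(a).

For (b) and (c), run \FRAC{} with capacity $d=b+0.1$ and $c=\rho(a/d)$. Replace each value $y$ by $\hat y=\max\{0,y-0.1\}/0.9$. This map is nondecreasing and $(1/0.9)$-Lipschitz, and $1-\hat y\le(1-y)/0.9$. So the cost grows by a factor of at most $1/0.9$.

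The new loads are at most $b$. This is clear at a node with at most $b$ positive values $\hat y$, and at any other node the load is at most $(d-0.1(b+1))/0.9=b$. Theorem~\ref{thm:round} with $k=0$ now gives $R\le5\rho(a/d)$. Since $1/(1-a/d)\le11b/(b-a+1)$, part (b) follows from Lemma~\ref{lem:rho}(b). Part (c) follows from~\eqref{eq:nu} with $\sigma=1/(10b+1)$.
\end{proof}

\subsection{Lower bound}

All lower bounds use a sufficiently large complete network with all distances equal to $\ell$. The inputs are random, so by averaging it suffices to consider deterministic online algorithms.

\begin{lemma}\label{lem:lower}
Assume $a<b$ or $h=1$. Let $\beta=a/b$, $c=\rho(\beta)$, $\sigma=\sigma(\beta,c)$ and $S=a\sigma$. If $S\ge400$, then
\[
R\ge c\cdot\frac{1-\varepsilon-4/S}{1+4/S},\qquad\text{where }\varepsilon=\sqrt{56\ln(S)/S}<1 .
\]
\end{lemma}

\begin{proof}
Let $\kappa=\beta c$, $q=1/(1+\lambda)$ and $\nu=\kappa q$. We request only $N$ pairs that share one node, with $N$ chosen below. Each pair receives \emph{bursts} at the points of its own independent Poisson process of rate $\nu$. A burst consists of $j\ge1$ consecutive requests to the pair with probability $(1-q)q^{j-1}$, independently of everything else.

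The input lists the bursts of the time interval $[0,T]$. We compare expected costs per unit of time as $T\to\infty$. A burst has expected length $(1+\lambda)/\lambda$, so the charges $\mu$ cost every algorithm $G=N\kappa\mu/\lambda$ per unit of time.

\paragraph{Online cost.}
The pair of a burst is uniform and independent of the past. So it is unmatched at the start of the burst with probability at least $1-b/N$. In that case, given the past, there is a $j\in\{1,2,\dots,\infty\}$ such that the algorithm first inserts the pair after the $j$-th request, if the burst lasts that long. Whatever $j$ is, the expected cost of these misses and this insertion is
\[
\lambda(1+q+\dots+q^{j-1})+q^{j-1}=1+\lambda .
\]
Using $1-\sigma=\beta-\beta(c-1)\mu/\lambda$, we see that the online cost rate is at least
\begin{equation}\label{eq:online}
\kappa(N-b)+G=c\,\big(N(1-\sigma)-a+G\big).
\end{equation}

\paragraph{An offline schedule for one pair.}
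Let the \emph{size} $J$ of a burst be $\lambda$ times its length. Then $\Pr[J>t]=q^{\lfloor t/\lambda\rfloor}\ge\ee^{-t}$, and $\nu\Pr[J>t]=\kappa w(t)$ for almost all $t$. Associate with the pair a level $z\in[0,1]$. The level falls at unit speed while it is positive, and a burst raises it to $\min\{1,z+J\}$. We extend the bursts to the whole time axis. Every gap of length $1$ resets the level to zero, so this defines a stationary process.

Let $F$ be the distribution function of $z$, and let $x\in[0,1]$. By stationarity, the expected rates of decrease and increase of $\min\{z,x\}$ agree. Since a Poisson arrival is independent of the current level, this means
\[
F(x)-F(0)=\nu\,\E\big[\min\{J,\max\{0,x-z\}\}\big]=\kappa\int_0^xw(t)F(x-t)\,dt .
\]
By uniqueness in~\eqref{eq:volterra}, $F=F(0)\,\varphi_{\kappa,\lambda}$ on $[0,1]$. As $F(1)=1$, the definition of $c$ gives $\Pr[z=0]=\sigma$.

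A \emph{busy period} is a maximal interval with $z>0$. If $z$ reaches $1$ in a busy period, we \emph{hold} the pair from just before the first burst of the period until just after its last burst that leaves $z=1$. At all other times we do not hold it. Consider the cost of insertions and misses when the pair is matched exactly while it is held.
\begin{itemize}
\item If $z$ does not reach $1$, the cost of the period is the sum of its burst sizes. This equals the length of the period.
\item Otherwise, the cost is $1$ plus the sizes of the bursts after the pair is released. This equals the length of the period after the release.
\end{itemize}
Let $p$ be the stationary probability of holding, and let $r$ be the cost rate. The two cases show that $p+r=1-\sigma$. Busy periods start at rate $\nu\sigma$, and one that starts with a burst of size $J$ costs at least $\min\{1,J\}$. We have $\E[\min\{1,J\}]\ge1-1/\ee>1/2$. Together with~\eqref{eq:nu}, this gives
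\begin{equation}\label{eq:pr}
p+r=1-\sigma\le\min\{1,\nu\},\qquad r\ge\nu\sigma/2 .
\end{equation}

\paragraph{Respecting the degree bound.}
Choose $N=\lfloor a/(p+\varepsilon r)\rfloor$ and put $m=Nr$. By~\eqref{eq:pr}, $N\ge a/(2\min\{1,\nu\})$, and
\[
m\ge\frac S4\max\{1,\nu\},\qquad
Np(1-p)\le N(\nu\sigma+r)\le3m,\qquad
\varepsilon m\le a-Np\le\varepsilon m+1 .
\]
Call a burst \emph{crowded} if at least $a$ other pairs are held when it occurs. The schedules of different pairs are independent. By Bernstein's inequality, a burst is crowded with probability at most
\[
\Pr[\mathrm{Bin}(N,p)\ge Np+\varepsilon m]
\le\exp\Big(-\frac{\varepsilon^2m^2}{6m+2\varepsilon m/3}\Big)
\le S^{-2\max\{1,\nu\}}\le\frac{\ee^{-\nu}}S\le\frac\sigma S .
\]
Between bursts, the offline algorithm matches all held pairs if there are at most $a$, and some $a$ of them otherwise. At a burst that is not crowded, it follows the schedule of the requested pair exactly. At a crowded burst it needs at most two insertions: one to swap in the requested pair if that pair is held, and one to replace it if it is released. So, up to an initial cost independent of $T$, the offline cost rate is at most
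\[
m+G+2N\nu\sigma/S\le(1+4/S)(m+G).
\]
On the other hand, $N(1-\sigma)=Np+m$, so the online rate~\eqref{eq:online} is at least
\[
c\,(m-\varepsilon m-1+G)\ge c\,(1-\varepsilon-4/S)(m+G).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $s\ge6400$, then $R\ge\big(1-O(\sqrt{(\log s)/s})\big)\,\rho(a/b)$.
\item[(b)] For all parameters, $R=\Omega(\gamma\log 2B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:lower} and~\ref{lem:rho}(a).

For (b), first draw each request uniformly from $2b$ pairs at one node. In the original units, an online algorithm pays at least $\ell/2$ per request in expectation. Inserting each pair just before its request costs at most $2\alpha+h\le3\alpha$ per request after the first. Hence $R\ge\max\{1,\ell/(6\alpha)\}=\Omega(\gamma)$.

Fix an integer constant $j\ge800$ such that the fraction in Lemma~\ref{lem:lower} is at least $1/2$ for all $S\ge j/2$. It remains to treat $B\ge j^2$. Extra ports only help the online algorithm, so we may give it $b'=b+j$ ports. We have $a\ge b/(b-a+1)\ge B\ge j$. So for $\beta=a/b'$,
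\[
S\ge\frac{a(b'-a)}{b'}\ge\frac{\min\{a,b'-a\}}2\ge\frac j2,
\qquad D\ge\frac Bj\ge\sqrt B\ge2 .
\]
Lemmas~\ref{lem:lower} and~\ref{lem:rho}(b) give $R\ge\rho(\beta)/2\ge\gamma\ln(B)/40$.
\end{proof}

\subsection{Lower bound without slack}

The input of Lemma~\ref{lem:lower} uses the pairs at a single node. Without slack, the adversary can also exploit the fact that each link occupies two ports. We use the theorem of Erd\H{o}s and R\'enyi~\cite{ER} in the following form: if each edge of $K_{n,n}$ is kept independently with probability $2\ln(n)/n$, then a perfect matching remains with probability $1-o(1)$.

\begin{theorem}\label{thm:noslack}
If $h=0$ and $a=b\to\infty$, then $R\ge(4/3-o(1))\ln b$, uniformly in $\ell$ and $\alpha$.
\end{theorem}

\begin{proof}
Let $n=b+1$. We request only edges of a fixed copy of $K_{n,n}$. For any $b$-matching, the edges of this copy outside the matching cover all its $2n$ nodes.

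\paragraph{The input.}
The input consists of independent phases. At the start of a phase all edges are \emph{alive}, and each \emph{dies} after an independent exponential time of mean $1$. The phase ends at the first time $T$ at which the alive edges contain no perfect matching. The theorem quoted above, applied at time $\ln n-\ln(2\ln n)$, gives $\E[T]\ge(1-o(1))\ln n$.

After each death before time $T$, we issue a \emph{batch} of $\lceil2n^2/\min\{\lambda,2/3\}\rceil$ rounds. Each round requests every dead edge once.

For each phase, an offline algorithm picks a perfect matching that is alive just before $T$, and matches all other edges of $K_{n,n}$. In each phase after the first, it has no misses and at most $n$ insertions.

\paragraph{Online cost.}
Over the whole input there are at least as many insertions as removals. So the online cost is at least the total \emph{charge}, where we charge $2/3$ per insertion, $1/3$ per removal and $\lambda$ per miss. Call a round \emph{clean} if it has no miss and no insertion. At the start of a clean round, all dead edges are matched.

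Within a phase we maintain a set $W$ of alive edges. Initially it consists of the unmatched edges. An edge leaves $W$ only when it dies. After each batch, we add to $W$ the edges that were unmatched at the start of its first clean round. If there was no clean round, we add all alive edges. Thus $W$ is determined by the past, and between deaths each of the $2n$ nodes $v$ has degree $Z_v\ge1$ in $W$.

Let $X$ count the deaths of edges of $W$. Let $Y$ count the pairs (death, node) in which the death removes the only edge of $W$ at that node. Both counts include the death at time $T$. Each alive edge dies at rate $1$, so
\[
\E[2X+Y]=\E\int_0^T\sum_v\big(Z_v+\mathbf 1[Z_v=1]\big)\,dt\ \ge\ 4n\,\E[T].
\]
We claim that the charge of the phase is at least $(2X+Y-4)/3$. If some batch has no clean round, that batch is charged at least $2n^2$, whereas $2X+Y\le4n^2$. So assume that every batch has a clean round.
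\begin{itemize}
\item An edge of $W$ that dies before $T$ was unmatched earlier in the phase, and it is matched at the next clean round. This gives at least $X-1$ insertions.
\item A node that loses its only edge of $W$ before $T$ gains a new one after the batch. If both endpoints of the dying edge do so, they gain different edges, because the only edge joining them is dead. An edge joins $W$ at most once per phase, and an edge that joins after the start was matched at the start. This gives at least $Y-2$ removals.
\end{itemize}
The claim follows. The expected charge per phase is therefore at least $(4n\,\E[T]-4)/3$, and dividing by $n$ proves the theorem.
\end{proof}

\section{Related Work}\label{sec:related}

The online $b$-matching problem was introduced by Bienkowski, Fuchssteiner, Marcinkowski and Schmid~\cite{BFMS}, who gave a deterministic $O(\gamma b)$-competitive algorithm and a lower bound of $b$ for $h=0$. The randomized bounds of~\cite{BFS} are the closest to ours. If every requested pair must be inserted, the problem becomes connection caching, for which Cohen, Kaplan and Zwick~\cite{CKZ} derived algorithms from paging algorithms. Albers~\cite{Albers} studied its weighted version. Sadeh and Kaplan~\cite{SK} showed that the ratio must depend on the network size if the links also have to be assigned to individual switches.

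Several features of the model have been studied for a single cache. Torng~\cite{Torng} showed that charging for hits changes the competitive analysis of paging. Young~\cite{Young91} analyzed randomized paging against a smaller offline cache. Blum, Burch and Kalai~\cite{BBK} allowed the offline algorithm to rent pages, and Khare and Young~\cite{KY} charged for the time that a page stays in the cache.

Our techniques build on known ideas. Aging all pairs at a full node follows the GreedyDual rule~\cite{Young94}. Turning such dual quantities into fractional values follows Bansal, Buchbinder and Naor~\cite{BBN}. For $h=0$ and $\lambda\to0$, the profile $f_e$ becomes the exponential profile known from ski rental~\cite{KMMO} and from two-state unfair task systems~\cite{BKRS,Seiden}. The keys in Theorem~\ref{thm:round} are a form of order sampling~\cite{Rosen}. In Lemma~\ref{lem:lower}, geometric bursts are the usual hard distribution for ski rental, and the law of $z$ is the classical formula for a finite dam~\cite{Takacs}, which we rederived. The new part is that one function $\varphi$ governs both the algorithm and the adversary, with misses, hit costs and degree bounds all taken into account.

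Feldman, Kehne, Levin and Sarkar~\cite{FKLS} recently developed dynamic rounding schemes for packing constraints, including matchings. Their schemes keep an element with probability at least a multiple of $y_e$. Routing costs require a different guarantee, namely that a pair is absent with probability at most a multiple of $1-y_e$.

\section{Conclusion}\label{sec:concl}

We determined the worst-case randomized ratio of $(b,a)$-matching up to a constant factor for all parameters, and up to $1+o(1)$ when the slack tends to infinity. With large slack, requests at a single node are asymptotically as hard as general inputs.

The leading constant remains open for bounded slack. The most interesting case is $h=0$, $a=b$ and $\ell=o(\alpha)$, where we have shown that the coefficient of $\ln b$ lies between $4/3$ and $5$. Our error terms are not meaningful for small port counts, and we have not evaluated the algorithm on traffic traces.

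\end{document}
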